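# On the size of semi-definite programs for minimizing a quadratic function on the 3×2 Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dodig, Stošić and Xavier described the convex hull of the matrices $\operatorname{vec}(Q)\operatorname{vec}(Q)^T$, with $Q$ a $3\times2$ Stiefel matrix, by two linear matrix inequalities of sizes 6 and 4. Zhou, Chen and Xia recently proved this description exact. We determine how far it can be shortened, by finding all lists of block sizes of exact real, complex or quaternionic semi-definite formulations, with any number of auxiliary variables. The least total size is 10 over the reals, and the real formulation with sizes 6 and 4 is unique up to congruence. Over the complex numbers and the quaternions the least total size is 8. We also give an explicit self-concordant barrier with parameter 7 for the associated cone, and prove that no lift of this cone has a barrier with a smaller parameter.

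*MSC:* 90C22, 90C20, 15A39

*Keywords:* Semi-definite programming, Stiefel matrix, Extended formulation, Self-concordant barrier

## 1. Introduction

A *semi-definite formulation* of a convex set $\Gamma$ is an identity

$$\Gamma=\{\pi(z): z\in\mathbb R^N,\ A_1(z)\succeq0,\dots,A_k(z)\succeq 0\},\tag{1}$$

where $\pi$ and the $A_j$ are affine, and $A_j(z)$ is an $m_j\times m_j$ Hermitian matrix over $\mathbb F_j\in\{\mathbb R,\mathbb C,\mathbb H\}$. We call the $A_j$ the *blocks* and $m_1+\dots+m_k$ the *total size*. The number $N$ is unrestricted. Linear equations are free, since they can be eliminated.

Let $\mathsf O(3,2)=\{Q\in\mathbb R^{3\times2}:Q^TQ=I_2\}$ and $S=\{qq^T:q=\operatorname{vec}(Q),\ Q\in\mathsf O(3,2)\}$. Minimizing a quadratic form over $\mathsf O(3,2)$ amounts to minimizing a linear function over the convex hull $\operatorname{co}(S)$. Dodig, Stošić and Xavier [4] added a $4\times4$ block to the standard $6\times 6$ relaxation, and conjectured that the resulting set $\Sigma$ equals $\operatorname{co}(S)$. Zhou, Chen and Xia [17] proved this. The relaxation therefore cannot be made tighter, and the remaining question is whether it can be made smaller.

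**Problem 1.** For which $(\mathbb F_1,m_1),\dots,(\mathbb F_k,m_k)$ does $\Sigma$ have a formulation (1)?

Known techniques give partial answers. The neighbourliness argument of Fawzi [5] and Averkov [1] shows that some block has size at least 6. The chain-of-faces bound (see [7]), applied to the points in Section 5, gives total size at least 7. Neither explains whether a second large block is needed, and neither distinguishes real blocks from complex ones. Exact minimal sizes are known for some other sets, such as cones of sums of squares [1], the Euclidean ball [12] and, without auxiliary variables, the convex hull of $SO(n)$ [15].

We solve Problem 1 completely. In Section 2 we construct a single complex block of size 8 and state the classification, which is proved in Section 3. In Section 4 we prove that the formulation of [4] is the only real one with its block sizes. In Section 5 we allow arbitrary convex lifts and find the best barrier parameter. For the cone over $\Sigma$ it is 7, whereas the formulation of [4] gives 10.

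All proofs concern $\Sigma$ directly. The theorem $\Sigma=\operatorname{co}(S)$ of [17] is needed only to read the results as statements about $\operatorname{co}(S)$.

## 2. Computing a smaller formulation

Partition a real symmetric $6\times6$ matrix $X$ into $3\times3$ blocks $X_{ij}$. Let $\mathcal V$ be the space of those $X$ with $\operatorname{Tr}X_{11}=\operatorname{Tr}X_{22}$ and $\operatorname{Tr}X_{12}=0$. For $X\in\mathcal V$ with $X_{12}=[b_{ij}]$, put

$$t=\operatorname{Tr}X_{11},\qquad v=(b_{23}-b_{32},\ b_{31}-b_{13},\ b_{12}-b_{21})^T,$$

$$Y_0=[y_{ij}]=tI_3-X_{11}-X_{22},\qquad Y(X)=\begin{bmatrix}Y_0&v\\v^T&t\end{bmatrix}.$$

Note that $\operatorname{Tr}Y_0=t$. The set of [4] and its cone are

$$\Sigma=\{X\in K:t=1\},\qquad K=\{X\in\mathcal V:X\succeq0,\ Y(X)\succeq0\}.$$

If $Q=[q_1\ q_2]\in\mathsf O(3,2)$ and $r=q_1\times q_2$, then $Y(qq^T)=(r;1)(r;1)^T$. Hence $S\subset\Sigma$.

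To any $q=(q_1;q_2)\in\mathbb R^6$ we attach $u=q_1+iq_2\in\mathbb C^3$. The linear function of $X$ that corresponds to $uu^*$ is

$$H(X)=X_{11}+X_{22}+i(X_{21}-X_{12}).$$

For $(a,b,c)$ a cyclic permutation of $(1,2,3)$, its entries are

$$h_{aa}=t-y_{aa},\qquad h_{ab}=\overline{h_{ba}}=-y_{ab}-iv_c.\tag{2}$$

The saving comes from an overlap between $X$ and $Y(X)$ that appears after a complex change of basis.

**Example 1.** Define invertible complex matrices $P$ and $R$ by

$$Pq=(u_1-iu_2,\ -u_3,\ u_1+iu_2,\ \bar u_1,\ \bar u_2,\ \bar u_3)^T,$$

$$R(r;\tau)=(\tau+r_3,\ r_1+ir_2,\ r_1-ir_2,\ \tau-r_3)^T,$$

for all $q\in\mathbb R^6$ and $(r;\tau)\in\mathbb R^4$. The leading $2\times2$ submatrix of $PXP^*$ has diagonal entries $h_{11}+h_{22}+ih_{12}-ih_{21}$ and $h_{33}$, and lower left entry $-h_{31}-ih_{32}$. By (2) it equals

$$G=\begin{bmatrix}t+y_{33}+2v_3& y_{13}+v_1-i(y_{23}+v_2)\\ y_{13}+v_1+i(y_{23}+v_2)&y_{11}+y_{22}\end{bmatrix}.$$

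This is also the leading submatrix of $RY(X)R^*$. Write

$$PXP^*=\begin{bmatrix}G&B\\B^*&D\end{bmatrix},\qquad RY(X)R^*=\begin{bmatrix}G&C\\C^*&E\end{bmatrix}.$$

Then $X\in\mathcal V$ belongs to $K$ if and only if there is $W\in\mathbb C^{4\times2}$ such that the $8\times8$ matrix

$$\begin{bmatrix}G&B&C\\B^*&D&W\\C^*&W^*&E\end{bmatrix}\tag{3}$$

is positive semi-definite.

Indeed, $PXP^*$ and $RY(X)R^*$ are principal submatrices of (3), which gives one direction. For the other we use the standard completion [9]. If $X\in K$, take $W=B^*G^\dagger C$, where $G^\dagger$ is the pseudo-inverse. Then (3) equals

$$[G\ B\ C]^*G^\dagger[G\ B\ C]+\operatorname{diag}(0,\ D-B^*G^\dagger B,\ E-C^*G^\dagger C)\succeq0 .$$

Our main result is that no further saving is possible.

**Theorem 2.** *The set $\Sigma$ has a formulation (1) with given $(\mathbb F_1,m_1),\dots,(\mathbb F_k,m_k)$ if and only if at least one of the following holds:*

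- *(a) $m_i\ge6$ and $m_j\ge4$ for some $i\ne j$;*
- *(b) $\mathbb F_j=\mathbb R$ and $m_j\ge10$ for some $j$;*
- *(c) $\mathbb F_j\in\{\mathbb C,\mathbb H\}$ and $m_j\ge8$ for some $j$.*

*In particular, the least total size is 10 with real blocks, and 8 if complex or quaternionic blocks are allowed.*

Sufficiency follows from the definition of $\Sigma$ and Example 1, after padding with identity matrices.

Blocks of size at most 3 play no role in (a)–(c). Second-order cone constraints can be written with blocks of size 2 (see [1, Proposition 7]), so they do not help either. For instance, a real $9\times9$ block together with any number of $3\times3$ blocks and second-order cones cannot describe $\Sigma$.

**Theorem 3.** *Suppose that (1) is a formulation of $\Sigma$ with exactly two blocks, both real, of sizes $m_1=6$ and $m_2=4$. Then there are invertible real matrices $T_1,T_2$ such that, for every feasible $z$,*

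$$A_1(z)=T_1^T\,\pi(z)\,T_1,\qquad A_2(z)=T_2^T\,Y(\pi(z))\,T_2 .$$

## 3. Proof of the lower bound

We prove necessity in Theorem 2. The passage from a formulation to sums of squares follows Gouveia, Parrilo and Thomas [8] and Scheiderer [16]. Local expansions of the squares were used in [6,16] to show that certain sets have no formulation at all. Here we keep track of the dimension of the space of initial forms, degree by degree.

### 3.1. Reduction to sums of squares

Fix a formulation (1) of $\Sigma$. Restrict $z$ to the affine hull of the feasible set, and let $z_0$ be a relative interior point. The kernel of $A_j(z_0)$ is contained in the kernel of every $A_j(z)$. After removing these kernels, which does not increase any $m_j$, the formulation is strictly feasible.

Let $\lambda$ be an affine function whose minimum on $\Sigma$ is 0. By semi-definite duality there are vectors $c_{ja}\in\mathbb F_j^{m_j}$ with

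$$\lambda(\pi(z))=\sum_{j=1}^k\sum_{a=1}^{m_j}c_{ja}^*A_j(z)c_{ja}\qquad\text{for all }z.\tag{4}$$

We use the coordinates $s\in\mathbb C$, $\theta\in\mathbb R$ on $\mathsf O(3,2)$ given by

$$u=\rho^{-1}e^{i\theta}\big(1-s^2,\ i(1+s^2),\ -2s\big)^T,\qquad \rho=1+|s|^2 .$$

Since $u^Tu=0$ and $u^*u=2$, this defines a Stiefel matrix. Its normal is

$$r=\rho^{-1}\big(2\operatorname{Re}s,\ 2\operatorname{Im}s,\ 1-|s|^2\big)^T,$$

because this unit vector is orthogonal to $u$ and has the right sign at $s=0$.

As $c$ runs through $\mathbb R^6$ and $d$ through $\mathbb R^4$, the functions $\rho\,c^Tq$ and $\rho\,d^T(r;1)$ run through the real spaces

$$\mathcal L=\{\operatorname{Re}(e^{i\theta}p(s)):p\in\mathbb C[s],\ \deg p\le2\},\qquad \mathcal G=\operatorname{span}\{1,\operatorname{Re}s,\operatorname{Im}s,|s|^2\}.$$

Let $\mathcal F$ be the set of functions in $\mathcal L\cup\mathcal G$ that have a zero. It is invariant under translations and dilations of $s$.

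Choose a feasible $z(Q)$ with $\pi(z(Q))=qq^T$, semi-algebraically in $Q$, and put $Z_j=A_j(z(Q))^{1/2}$. These matrices are semi-algebraic functions of $s$ and $\tan(\theta/2)$. Hence they are real analytic on some box $\Omega\times I$, where $\Omega$ is an open disc and $I$ is an open interval [2]. Define

$$U_j=\{\rho Z_jc:c\in\mathbb F_j^{m_j}\}.$$

This is a right $\mathbb F_j$-vector space of analytic vector-valued functions, of dimension at most $m_j$.

Apply (4) to $\lambda(X)=c^TXc$ and to $\lambda(X)=d^TY(X)d$. We obtain, for every $f\in\mathcal F$, an identity on $\Omega\times I$:

$$f^2=\sum_{j=1}^k\sum_{a=1}^{m_j}\|w_{ja}\|^2,\qquad w_{ja}\in U_j.\tag{5}$$

### 3.2. Passing to initial forms

Below, derivatives and degrees refer to the real variables $\operatorname{Re}s$ and $\operatorname{Im}s$, while $\theta$ is a parameter.

Let $U_j^d(s)$ consist of those $w\in U_j$ whose derivatives of order less than $d$ vanish on $\{s\}\times I$. Its dimension is upper semi-continuous in $s$. Choose $s_0\in\Omega$ minimizing $\sum_j(\dim U_j^1(s)+\dim U_j^2(s))$. Then all these dimensions are constant near $s_0$.

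For $w\in U_j^d(s_0)$, let $\operatorname{in}_dw$ be the term of degree $d$ in the Taylor expansion of $w(s_0+s,\theta)$. Put

$$V_j^d=\operatorname{in}_d\,U_j^d(s_0)\cong U_j^d(s_0)/U_j^{d+1}(s_0),\qquad V_j=\bigoplus_{d\ge0}V_j^d .$$

By analyticity, $\dim V_j=\dim U_j\le m_j$. This is a version, with a parameter, of the least space of de Boor and Ron [3]. Part (i) below is the analogue of its invariance under differentiation at a generic point; see [11].

**Lemma 4.**

*(i) For $d=1,2$ and every direction $h\in\mathbb C$, we have $\partial_hV_j^d\subset V_j^{d-1}$.*

*(ii) Every $f\in\mathcal F$ satisfies (5) on $\mathbb C\times I$, with $V_j$ in place of $U_j$.*

*Proof.* (i) The space $U_j^d(s)$ is defined by real linear conditions that depend analytically on $s$. Select finitely many which are independent at $s_0$ and define $U_j^d(s_0)$. They stay independent near $s_0$, and they define $U_j^d(s)$ there because its dimension is constant.

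So each $w\in U_j^d(s_0)$ extends to a differentiable curve $w_\tau\in U_j^d(s_0+\tau h)$. Let $\dot w\in U_j$ be its derivative at $\tau=0$. Differentiating the identities $\partial^\alpha w_\tau(s_0+\tau h,\theta)=0$, $|\alpha|<d$, shows that $\dot w+\partial_hw$ vanishes to order $d$ along $\{s_0\}\times I$. Hence $\dot w\in U_j^{d-1}(s_0)$ and $\operatorname{in}_{d-1}\dot w=-\partial_h\operatorname{in}_dw$.

(ii) Take a basis $e_1,e_2,\dots$ of $U_j$ adapted to the filtration by the $U_j^d(s_0)$, and let $d_i$ be the order of $e_i$. Fix a compact interval $I'\subset I$ of positive length. On $\{|s|\le1\}\times I'$ the functions

$$e_i^\varepsilon(s,\theta)=\varepsilon^{-d_i}e_i(s_0+\varepsilon s,\theta)$$

converge uniformly, as $\varepsilon\to0$, to the basis $\operatorname{in}_{d_i}e_i$ of $V_j$.

Apply (5) to $f((s-s_0)/\varepsilon,\theta)\in\mathcal F$, and substitute $s_0+\varepsilon s$ for $s$. This writes the fixed function $f^2$ as a sum of a fixed number of squared norms of combinations of the $e_i^\varepsilon$. Each combination is bounded by $|f|$, and the limits of the $e_i^\varepsilon$ are linearly independent. So the coefficients stay bounded.

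A convergent subsequence gives the identity on $\{|s|\le1\}\times I'$. It extends to $\mathbb C\times I$ by analyticity. □

For $\gamma\in\mathbb C\setminus\{0\}$, define $\mathbb F_j$-spaces of analytic vector-valued functions of $\theta$ by

$$\Phi_j(\gamma)=\{\varphi:\operatorname{Re}(\gamma e^{i\theta}s^2)\,\varphi(\theta)\in V_j^2\},\qquad \Psi_j=\{\psi:|s|^2\psi(\theta)\in V_j^2\}.$$

**Lemma 5.** *For every $\gamma\neq0$ there are $\varphi_{ja}\in\Phi_j(\gamma)$ and $\psi_{ja}\in\Psi_j$ such that*

$$\sum_{j,a}\|\varphi_{ja}\|^2=\sum_{j,a}\|\psi_{ja}\|^2=1\quad\text{on }I.$$

*Proof.* Apply Lemma 4(ii) to $f=\operatorname{Re}(\gamma e^{i\theta}s^2)$ and to $f=|s|^2-1$. For fixed $\theta$, each real component of $w_{ja}$ is a polynomial bounded by $|f|$. So it has degree at most 2 and vanishes on the zero set of $f$, which is a pair of crossing lines or a circle. It is therefore a multiple of $f$.

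Thus $w_{ja}$ is $f$ times a function of $\theta$, and the squared norms of these functions add up to 1. Since $V_j$ is graded, the quadratic part of $w_{ja}$ lies in $V_j^2$. □

Let $0\ne\varphi\in\Phi_j(\gamma)$ and $0\ne\psi\in\Psi_j$. Differentiating once and twice, Lemma 4(i) gives, respectively,

$$\operatorname{Re}(e^{i\theta}s)\varphi,\ \operatorname{Im}(e^{i\theta}s)\varphi\in V_j^1,\qquad \varphi\cos\theta,\ \varphi\sin\theta\in V_j^0,\tag{6}$$

$$(\operatorname{Re}s)\psi,\ (\operatorname{Im}s)\psi\in V_j^1,\qquad\psi\in V_j^0.\tag{7}$$

Each of the three pairs is linearly independent over $\mathbb F_j$, because $\varphi$ and $\psi$ have only isolated zeros.

If $\gamma/\gamma'\notin\mathbb R$, then for each $\theta$ the quadratic forms $\operatorname{Re}(\gamma e^{i\theta}s^2)$, $\operatorname{Re}(\gamma'e^{i\theta}s^2)$ and $|s|^2$ are linearly independent. Hence

$$\dim V_j^2\ge\dim\Phi_j(\gamma)+\dim\Phi_j(\gamma')+\dim\Psi_j.\tag{8}$$

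Call block $j$ *of the first kind* if $\Phi_j(\gamma)$ and $\Phi_j(\gamma')$ are both nonzero for some such pair. Call it *of the second kind* if $\Psi_j\ne0$.

A block that is not of the first kind has $\Phi_j(\gamma)\neq0$ only for $\gamma$ on at most one real line. So we can fix $\gamma,\gamma'$ with $\gamma/\gamma'\notin\mathbb R$ such that $\Phi_j(\gamma)=\Phi_j(\gamma')=0$ for all those blocks. By Lemma 5, both kinds occur.

### 3.3. Case of two different blocks

Suppose that block $i$ is of the first kind and block $j\ne i$ is of the second kind. Counting in degrees 2, 1 and 0 by (6)–(8), we get

$$m_i\ge2+2+2=6,\qquad m_j\ge1+2+1=4 .$$

Thus (a) holds.

### 3.4. Case of a single block

Otherwise, one block is of both kinds and no other block is of either kind. We drop its index. Only this block contributes to the sums in Lemma 5 for $\gamma$ and $\gamma'$. Choose nonzero $\varphi\in\Phi(\gamma)$ and $\psi\in\Psi$.

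By (8) we have $\dim V^2\ge3$, and by (6) we have $\dim V^0\ge2$. In degree 1, consider a relation

$$\varphi\cdot\big(\operatorname{Re}(e^{i\theta}s)\,a+\operatorname{Im}(e^{i\theta}s)\,b\big)=\psi\cdot\big((\operatorname{Re}s)\,a'+(\operatorname{Im}s)\,b'\big),\qquad a,b,a',b'\in\mathbb F.\tag{9}$$

Suppose that the right-hand side vanishes identically in $\theta$ at some $s\ne0$. Letting $\theta$ vary gives $a=b=0$, and then $a'=b'=0$.

Taking $s=i$, we see that (9) has no nontrivial solution with $b'=0$. Hence $\dim V^1\ge3$ and $m\ge3+3+2=8$. This is (c) when $\mathbb F\ne\mathbb R$.

Now let $\mathbb F=\mathbb R$. A real linear form on the plane always has a zero $s\neq0$, so (9) has no nontrivial solution at all. Hence $\dim V^1\ge4$ and $m\ge9$.

Suppose that $m=9$. Then $\dim V^2=3$ and $\dim V^0=2$. By (8), the spaces $\Phi(\gamma)$ and $\Psi$ are one-dimensional. By Lemma 5, we can therefore normalize $\|\varphi\|=\|\psi\|=1$ on $I$. By (6) and (7),

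$$\psi=(a\cos\theta+b\sin\theta)\,\varphi$$

for some real $a,b$. Taking norms gives $|a\cos\theta+b\sin\theta|=1$ on an interval, which is impossible. Hence $m\ge10$, and (b) holds. Theorem 2 is proved. □

## 4. Proof of uniqueness

We prove Theorem 3, using the notation of Section 3.1. By Theorem 2, neither block can shrink when the kernels are removed.

Let $U$ be a finite-dimensional space of analytic functions on the box. Denote by $\delta_n(U)$ the least dimension of the subspace vanishing at $n$ points. It is attained on a dense open set of $n$-tuples, which we call generic. If $\delta_n>0$, then $\delta_{n+1}<\delta_n$. In particular, $\delta_4(U_2)=0$, $\delta_5(U_1)\le1$ and $\delta_3(U_2)\le1$.

**The first block.** Let $\ell\in\mathcal L$ be nonzero and vanish at five generic points. In the identity (5) for $\ell$, all $w_{ja}$ vanish at these points. So $w_{2a}=0$, and the $w_{1a}$ are proportional. Thus $\ell^2=\|w\|^2$ for some $w\in U_1$, and $\delta_5(U_1)=1$.

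This forces $\dim U_1=6$ and $\delta_1(U_1)=5$. Hence evaluation at a point has rank at most one on $U_1$. On a smaller box, every element of $U_1$ is then an analytic scalar function times one analytic unit vector $\varphi$. It follows that $w=\pm\ell\varphi$.

Omitting in turn each of six generic points gives a basis of $\mathcal L$ consisting of such functions $\ell$. Therefore $U_1=\mathcal L\varphi$.

**The second block.** Let $g\in\mathcal G$ be nonzero and vanish at three generic points. Then $g$ vanishes on $\Lambda\times I$ for an arc $\Lambda$ of a circle or line inside the disc. No nonzero element of $\mathcal L$ does so. Thus $w_{1a}=0$ in the identity (5) for $g$, and $g^2=\|w\|^2$ for some $w\in U_2$. The argument above now gives $U_2=\mathcal G\psi$ on a smaller box, with $\|\psi\|=1$.

**Conclusion.** There are consequently invertible matrices $T_1,T_2$ with

$$Z_1c=(q^TT_1c)\,\varphi,\qquad Z_2d=\big((r;1)^TT_2d\big)\,\psi .$$

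For $f\in\mathcal F$, the certificate (4) gives

$$f^2=\sum_a\ell_a^2+\sum_ag_a^2,\qquad \ell_a=\rho\,q^TT_1c_{1a},\quad g_a=\rho\,(r;1)^TT_2c_{2a}.$$

By analyticity this holds on all of $\mathbb C\times\mathbb R$. So every $\ell_a$ and every $g_a$ vanishes wherever $f$ does.

First take $f=\rho\,c^Tq=\operatorname{Re}(e^{i\theta}p(s))\neq0$. It has a zero above every $s$, so $g_a=0$. Writing $\ell_a=\operatorname{Re}(e^{i\theta}p_a(s))$, we see that the rational function $p_a/p$ is real-valued, hence constant. Thus $c_{2a}=0$ and $T_1c_{1a}=\mu_ac$, with $\sum_a\mu_a^2=1$. Now (4) reads

$$c^T\pi(z)c=(T_1^{-1}c)^TA_1(z)(T_1^{-1}c).$$

Since $c$ is arbitrary, the first identity of Theorem 3 follows.

Next take a nonzero $f\in\mathcal G$ vanishing on a circle. Then $\ell_a=0$ and $g_a\in\mathbb Rf$. Such $f$ form a nonempty open subset of $\mathcal G$, so the second identity follows in the same way. □

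## 5. Application to interior-point methods

A *$\nu$-barrier* for a closed convex set is a convex $C^3$ function $F$ on its relative interior which tends to $+\infty$ at the relative boundary and satisfies

$$|D^3F[h,h,h]|\le2\|h\|_x^3,\qquad DF[h]^2\le\nu\|h\|_x^2,\qquad\text{where }\|h\|_x^2=D^2F(x)[h,h].$$

The standard iteration bound for path-following methods is proportional to $\sqrt\nu$ [14]. For the cone $K$, the log-determinant barrier of the formulation in [4] has $\nu=10$, and that of (3) has $\nu=8$. By Theorem 2, no semi-definite formulation has smaller total size than (3). Nevertheless, a better barrier exists.

**Theorem 6.**

*(i) The function*

$$F(X)=-\log\det X-\log\det Y(X)+\log\det H(X)$$

*is a 7-barrier for $K$. Its restriction to $\Sigma$ is a 6-barrier.*

*(ii) Let $\Gamma$ be any finite-dimensional closed convex set that is mapped affinely onto $K$ (respectively, onto $\Sigma$). Then every $\nu$-barrier for $\Gamma$ has $\nu\ge7$ (respectively, $\nu\geq6$).*

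The mechanism in (i) is the composition rule of Nesterov and Nemirovskii [14, Section 5.1]. Positive maps were used in a similar way to remove log-determinants in [10]. Part (ii) adapts the lower bounds in [14, Proposition 2.3.6] and [13, Theorem 5.4.1]. We give direct proofs.

We need three standard facts [13, Chapter 5]. For $x,x'$ in the relative interior and $y$ in the set:

- (α) if $h$ is parallel to the set and $\|h\|_x<1$, then $x+h$ lies in the set;
- (β) $(DF(x')-DF(x))[x'-x]\ge\|x'-x\|_x^2/(1+\|x'-x\|_x)\ge\|x'-x\|_x-1$;
- (γ) $DF(x)[y-x]\le\nu$.

### 5.1. The upper bound

We first show that, for $X\in\mathcal V$,

$$Y(X)\succeq0\ \Longrightarrow\ H(X)\succeq0.\tag{10}$$

A strict version appears in the proof of [17, Lemma 2.3]. After multiplication by a unit complex number, any $c\in\mathbb C^3$ has the form $\alpha e+i\beta e'$, with $e,e'$ real orthonormal and $\alpha\ge\beta\ge0$. Put $e''=e\times e'$. From (2) and $\operatorname{Tr}Y_0=t$ we get

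$$c^*Hc=(\alpha^2-\beta^2)\,e'^TY_0e'+(\alpha e'';\beta)^T\,Y\,(\alpha e'';\beta).$$

This proves (10). Applying (10) to $X-\varepsilon I_6$ shows also that $Y\succ0$ implies $H\succ0$.

The interior of $K$ in $\mathcal V$ is given by $X\succ0$ and $Y\succ0$. Put

$$M(X)=TXT^*,\qquad T=\begin{bmatrix}I_3&iI_3\\I_3&-iI_3\end{bmatrix}.$$

The diagonal blocks of $M$ are $H$ and $\bar H$. If $\Xi$ is the Schur complement of $H$ in $M$, then $0\prec\Xi\preceq\bar H$ in the interior, and

$$F=-\log\det\Xi-\log\det Y+\text{const}.$$

Both terms are bounded below on bounded sets. At a boundary point either $Y$ is singular, or $H\succ0$ and $\Xi$ is singular. Hence $F$ tends to $+\infty$ at the boundary.

Fix an interior point $X$ and a direction $\Delta\in\mathcal V$. Write $M(X)=JJ^*$ with $J$ lower triangular, and put

$$J^{-1}M(\Delta)J^{-*}=\begin{bmatrix}A&B\\B^*&D\end{bmatrix},\qquad E=Y(X)^{-1/2}\,Y(\Delta)\,Y(X)^{-1/2}.$$

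If $J_1$ is the leading $3\times3$ block of $J$, then $H(X)=J_1J_1^*$ and $A=J_1^{-1}H(\Delta)J_1^{-*}$. Let $b,d,e$ be the Frobenius norms of $B,D,E$. The terms involving only $A$ cancel, and we obtain

$$D^2F[\Delta,\Delta]=e^2+d^2+2b^2,$$

$$D^3F[\Delta,\Delta,\Delta]=-2\big(\operatorname{Tr}E^3+\operatorname{Tr}D^3+3\operatorname{Tr}(ABB^*)+3\operatorname{Tr}(DB^*B)\big).$$

Since $Y(eX\pm\Delta)\succeq0$, implication (10) gives $-eI\preceq A\preceq eI$. In particular, the Hessian is positive definite. With $N=\begin{bmatrix}e&b\\b&d\end{bmatrix}$ we get

$$|D^3F|\le2\big(e^3+d^3+3(e+d)b^2\big)=2\operatorname{Tr}N^3\le2(\operatorname{Tr}N^2)^{3/2}=2\|\Delta\|_X^3 .$$

Finally, $F(\tau X)=F(X)-7\log\tau$. Therefore $DF[\Delta]=-\langle X,\Delta\rangle_X$ and $\|X\|_X^2=7$, where $\langle\cdot,\cdot\rangle_X$ is the inner product given by the Hessian. The Cauchy–Schwarz inequality gives $\nu=7$.

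For the restriction, let $t(X)=1$, and let $n\in\mathcal V$ represent the functional $t$ in this inner product. Since $t\ge0$ on $K$, fact (α) gives $\|n\|_X\le1$. Also $\langle n,X\rangle_X=1$. So the projection of $X$ onto $\ker t$ has squared norm at most $7-1=6$. This proves (i). □

### 5.2. The lower bound

Suppose that $\Gamma$ contains points $x_0,\dots,x_n$, and that there are affine functions $\lambda_1,\dots,\lambda_n$, nonnegative on $\Gamma$, with

$$\lambda_i(x_i)>0,\qquad\lambda_i(x_j)=0\quad(0\le j<i).\tag{11}$$

We claim that $\nu\ge n$ for every $\nu$-barrier $F$ of $\Gamma$.

Apply (β) and (γ) at $x'=(x+y)/2$, where $x'-x=y-x'$. This gives

$$-DF(x)[y-x]\ge\|y-x\|_x-2\nu-2.\tag{12}$$

Choose $x_{n+1}$ in the relative interior. For small $\varepsilon>0$ put

$$x=\omega x_0+\sum_{i=1}^{n+1}\varepsilon^ix_i,\qquad\omega=1-\sum_{i=1}^{n+1}\varepsilon^i .$$

This point lies in the relative interior. By (11), $\lambda_i(x)=\varepsilon^i\lambda_i(x_i)(1+O(\varepsilon))$. By (α),

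$$\|x_i-x\|_x\ge\frac{\lambda_i(x_i)}{\lambda_i(x)}-1=\varepsilon^{-i}(1+O(\varepsilon)),\qquad1\le i\le n .$$

Using (γ) and (12), we find

$$\omega\nu\ge\omega\,DF(x)[x_0-x]=-\sum_{i=1}^{n+1}\varepsilon^iDF(x)[x_i-x]\ge n-O(\varepsilon).$$

The claim follows as $\varepsilon\to0$.

It remains to find the points. Let $q^1,\dots,q^6$ correspond to the three vectors

$$u=e_1+ie_2,\qquad u=e_2+ie_3,\qquad u=e_3+ie_1$$

and to their multiples by $i$. The determinant of the three vectors is $1-i$, so $q^1,\dots,q^6$ is a basis of $\mathbb R^6$. Let $c_1,\dots,c_6$ be the dual basis. The normals of these six frames lie on the plane $r_1+r_2+r_3=1$. Let $q^7$ correspond to $u=e_1-ie_2$, whose normal $-e_3$ is off that plane.

The points $0,\ q^1(q^1)^T,\dots,q^7(q^7)^T$ of $K$ then satisfy (11) with $n=7$, for the functions

$$\lambda_i(X)=c_i^TXc_i\quad(i\le6),\qquad\lambda_7(X)=d^TY(X)d,\quad d=(1,1,1,-1)^T .$$

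Omitting the point $0$ and the function $\lambda_1$ gives (11) in $\Sigma$ with $n=6$. Taking preimages of the points in $\Gamma$ and composing the functions with the affine map proves (ii). □

**Remark 7.** The results concern block sizes and barrier parameters of exact formulations. The matrix (3) has more entries than the two real blocks of [4], and we make no claim about running times.
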